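\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}

\title{Multi-Target Tracking at a Separation-Free Rate\\ via Balanced Mean-Field Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A swarm that tracks several targets must move agents across the nearly empty regions between them. Suppose the demand is a moving mixture of truncated Gaussians, with widths in $[\sigma_{\min},\sigma_{\max}]$, on a convex domain of diameter $d$. Lei, Dai and Shi proved that a mean-field feedback with gain $K$ converges in Kullback--Leibler (KL) divergence at a rate of order $Kd^{-2}e^{-d^2/\sigma_{\min}^2}$. We rebalance the mixture weights in their law by entropic optimal transport and obtain the rate $2K/\sigma_{\max}^2$, with a polynomial prefactor and the same drift bound. This rate is independent of the dimension and of the number, separation and motion of the targets. A refined law uses no density gradient and attains any prescribed rate with a speed that grows linearly in that rate. We also analyze the refined law for $N$ agents with i.i.d.\ initial positions and targets of bounded speed. With exact inputs, the KL error per agent decays to $O(1/N)$ and stays there for all time, and input errors add an explicit term. The laws require finitely many globally computed weights. In a two-target example, the original law is exponentially slow, while the accumulated error of the balanced law is optimal up to an absolute constant.
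\end{abstract}

\noindent\textbf{Keywords:} mean-field feedback control; density tracking; entropic optimal transport; Kullback--Leibler divergence

\section{Introduction}

Large robot swarms are often controlled through their density, which keeps the design independent of the number of agents~\cite{EB}. In multi-target tracking, the desired density has one peak per target, and the mass of a peak is the share of agents that the target should receive.

Lei, Dai and Shi~\cite{LDS} derived a feedback for this problem from an Onsager principle. Their main theorem gives exponential KL convergence, at a rate set by a log-Sobolev constant of the whole mixture. They also prove a robustness bound, which is conditional on the size of the feedback mismatch. Related feedback on the relative score is studied in~\cite{YTH}. Better log-Sobolev estimates for mixtures~\cite{CCN} can improve the constants, but they cannot remove the exponential dependence on the separation. As Section~\ref{sec:compare} shows, the closed loop itself needs an exponentially long time to correct a wrong allocation.

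Other methods avoid this barrier at a cost. Making the error solve a heat equation~\cite{ZHL} requires a velocity that divides by the swarm density. Birth--death dynamics~\cite{LLN} relocate particles instantaneously. Mixtures of Gaussian steering policies~\cite{RPT} are planned for a given initial law. For finite swarms, Kalise, Moschen and Pavliotis~\cite{KMP} recently obtained any prescribed rate without density estimation. Their result allows interacting agents, which we do not consider. It concerns a stationary target on a torus, initial data near that target, and times up to $e^{cN}$.

We replace the weights in the law of~\cite{LDS} by \emph{balanced} weights, chosen at each instant so that every component attracts exactly its prescribed share of the current swarm. For truncated Gaussian mixtures on bounded convex domains, our contributions are the following.
\begin{enumerate}
\item[(i)] The balanced law converges globally at rate at least $2K/\sigma_{\max}^2$ (Theorem~\ref{thm:main}). The guaranteed rate always exceeds that of~\cite{LDS} by a factor of at least $e^{d^2/\sigma_{\min}^2}$. The reference velocity, whose existence is assumed in~\cite{LDS}, is constructed. Splitting the components into smaller cells gives any prescribed rate with bounded speed and no density gradient.
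\item[(ii)] For the gradient-free law, with i.i.d.\ initial positions and bounded target speeds, we bound the error of the actual $N$-agent closed loop for all time (Theorem~\ref{thm:N}). No bound on a density-estimation error is assumed, and all constants are explicit and, in fixed dimension, polynomial in the data.
\item[(iii)] In a two-target example, the accumulated error is optimal up to an absolute constant among all controls with the same gain and drift bound (Proposition~\ref{prop:lower}).
\end{enumerate}
With $M$ targets, the basic law needs $M-1$ global numbers, obtained from a concave program. The refined law needs more. Our bound also carries a prefactor, so at short times it can exceed the bound of~\cite{LDS}. Section~\ref{sec:compare} shows that such a prefactor is necessary.

The balanced weights are Sinkhorn scalings. They and the associated loss appear in Sinkhorn EM~\cite{MNVN}, and entropic transport is used to steer agents in~\cite{IK}. Carlier, Chizat and Laborde~\cite{CCL} prove exponential convergence for gradient flows of entropic transport costs by lifting to the optimal coupling; see also~\cite{CLP}. They use a log-Sobolev inequality for the full equilibrium coupling. We use the same lifting but need the inequality only within each component, much as adaptive biasing methods do~\cite{LRS}. Our finite-swarm proof follows the free-energy strategy of Chen, Ren and Wang~\cite{CRW}. Their constants would here involve the log-Sobolev constant of the mixture. We avoid it with a label argument and a permanent bound of Han and Niles-Weed~\cite{HN}.

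Section~\ref{sec:problem} states the problem. Section~\ref{sec:ideal} treats the ideal law and Section~\ref{sec:impl} its implementation. Section~\ref{sec:compare} compares the laws through lower bounds, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

Let $\Omega\subset\R^n$ be bounded, open and convex, with diameter $d$. The setting of~\cite{LDS} is $n=2$. After a translation, $\Omega\subset[-d/2,d/2]^n$. The agents obey
\begin{equation}\label{eq:sde}
\dd x_i=u_i\,\dd t+\sqrt{2D}\,\dd W_i-\nu_i\,\dd l_i,\qquad i=1,\dots,N,
\end{equation}
where $D>0$, the $W_i$ are independent Brownian motions, and the last term is normal reflection at $\partial\Omega$. The mean-field model is
\begin{equation}\label{eq:fp}
\partial_t\rho+\nabla\cdot J=0,\qquad J=\rho u-D\nabla\rho,\qquad \rho(0)=\rho_0,
\end{equation}
with no flux through $\partial\Omega$. Throughout, $\rho_0\in L^2(\Omega)$ is a probability density.

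The targets follow paths $y_m\in C^1([0,\infty);\overline\Omega)$, $m=1,\dots,M$, and $V(t):=\max_m|\dot y_m(t)|$. Given widths $\sigma_m>0$ and weights $w_m>0$ with sum one, the desired density is
\[
\rho_d=\sum_m w_m\phi_m,\qquad
\phi_m(x,t)=\frac{e^{-|x-y_m(t)|^2/(2\sigma_m^2)}}{\int_\Omega e^{-|x'-y_m(t)|^2/(2\sigma_m^2)}\,\dd x'} .
\]
The tracking error is $F(t):=\KL(\rho(t)\|\rho_d(t))$. We write $\mathcal I(\varrho\|\psi)=\int\varrho|\nabla\ln(\varrho/\psi)|^2$, and set $\nabla\varrho/\varrho=0$ where $\varrho=0$.

Fix $x_0\in\Omega$ and put $\Delta_\Omega:=\max_{\overline\Omega}|x-x_0|^2\in[d^2/4,d^2]$. Assuming that a field $v_d$ transports $\rho_d$, Theorem~3.1 of~\cite{LDS} concerns the law
\begin{equation}\label{eq:oldlaw}
u=v_d+K\nabla\ln\rho_d-(K-D)\nabla\ln\rho,\qquad K>0 .
\end{equation}
With the explicit constant computed there, it states that
\begin{equation}\label{eq:old}
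F(t)\le e^{-Kt/C_{\rm old}}F(0),\qquad C_{\rm old}=\frac{e\Delta_\Omega}{4}\,e^{d^2/\sigma_{\min}^2}.
\end{equation}

We use the following linear theory on both $\Omega$ and $\Omega^N$.

\begin{lemma}\label{lem:linear}
Let $O$ be a bounded open convex set, $D'>0$, $c\in L^\infty(O\times(0,T))$ a vector field, and $\varrho_0\in L^2(O)$ a probability density. The no-flux problem $\partial_t\varrho+\nabla\cdot J=0$, $J=\varrho c-D'\nabla\varrho$, has a unique weak solution in $L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)$. It is a probability density at each time, and $\int_0^T\!\int|\nabla\varrho|^2/\varrho<\infty$. For $\varphi\in H^1(0,T;H^1(O))$, the function $\int\varrho(\ln\varrho-\varphi)$ is absolutely continuous, and
\begin{equation}\label{eq:chain}
\frac{\dd}{\dd t}\int\varrho(\ln\varrho-\varphi)=\int J\cdot(\nabla\ln\varrho-\nabla\varphi)-\int\varrho\,\partial_t\varphi .
\end{equation}
\end{lemma}

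\begin{proof}
Existence, uniqueness, positivity and conservation of mass are proved in \cite[Proposition~4.1]{LDS} by Lions' theorem and energy estimates. That proof does not use the dimension. For $\varepsilon>0$, the chain rule and Young's inequality give
\[
\frac{\dd}{\dd t}\int(\varrho+\varepsilon)\ln(\varrho+\varepsilon)=\int\frac{J\cdot\nabla\varrho}{\varrho+\varepsilon}
\le-\frac{D'}2\int\frac{|\nabla\varrho|^2}{\varrho+\varepsilon}+\frac{\|c\|_\infty^2}{2D'} .
\]
Integrate in time and let $\varepsilon\downarrow0$. Monotone convergence gives the integrability claim, and dominated convergence then gives \eqref{eq:chain} for $\varphi=0$. The product rule for $\int\varrho\varphi$ gives the general case.
\end{proof}

\section{Ideal Feedback Law: Design and Convergence}\label{sec:ideal}

We decompose $\rho_d$ into strongly log-concave cells, transport the cells, and balance the swarm among them. The design has a gain $K>0$ and an integer refinement level $r\ge0$. For $r=0$ the cells are the weighted components $w_m\phi_m$.

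\subsection{Feedback Control Law Design}

\paragraph{Cells of the desired density.}
Let $\beta:=2\ln2/d$ and $p_j(x):=(1+e^{-\beta x_j})^{-1}$. On $\Omega$ we have $e^{\pm\beta x_j}\le2$ and $p_j\in[\frac13,\frac23]$. For $z\in\{0,\dots,r\}^n$ and $\alpha=(m,z)$, define
\[
k_z:=\prod_{j=1}^n\binom r{z_j}p_j^{z_j}(1-p_j)^{r-z_j},\qquad
\psi_\alpha:=w_m\phi_mk_z,\qquad \omega_\alpha:=\int_\Omega\psi_\alpha,\qquad \bar\psi_\alpha:=\frac{\psi_\alpha}{\omega_\alpha}.
\]
There are $L:=M(r+1)^n$ cells, and $\sum_\alpha\psi_\alpha=\rho_d$. We use the constants
\begin{equation}\label{eq:constants}
\begin{gathered}
\kappa:=\frac1{\sigma_{\max}^2}+\frac29r\beta^2,\qquad
C_*:=\min\Big\{\frac1{2\kappa},\frac{e\Delta_\Omega}4\Big\},\qquad \lambda:=\frac K{C_*},\\
S:=\frac d{\sigma_{\min}^2}+\frac23\sqrt n\,r\beta,\qquad
A:=\frac{d^2}{\sigma_{\min}^2}+\sqrt n\,r\beta d,
\end{gathered}
\end{equation}
together with $c_r:=1$ if $r=0$ and $c_r:=6\sqrt n$ if $r\ge1$.

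Direct calculation gives $\partial_j\ln k_z=\beta(z_j-rp_j)$ and $\partial_j^2\ln k_z=-r\beta^2p_j(1-p_j)$. Also, $\ln(k_z/k_{z'})-\beta(z-z')\cdot x$ is constant. Hence, on $\overline\Omega$,
\begin{equation}\label{eq:cells}
-\nabla^2\ln\psi_\alpha\succeq\Big(\frac1{\sigma_m^2}+\frac29r\beta^2\Big)I\succeq\kappa I,\qquad
|\nabla\ln\psi_\alpha|\le S,\qquad
\operatorname{osc}_x\ln\frac{\psi_\alpha}{\psi_{\alpha'}}\le A .
\end{equation}

The next lemma collects standard facts.

\begin{lemma}\label{lem:lc}
Let $\psi=e^{-W}$ be a probability density on $\Omega$, with $W\in C^2(\overline\Omega)$ and $\nabla^2W\succeq\kappa'I$, $\kappa'>0$.
\begin{enumerate}
\item Every probability density $\varrho\in H^1(\Omega)$ satisfies $\KL(\varrho\|\psi)\le\min\{1/(2\kappa'),e\Delta_\Omega/4\}\,\mathcal I(\varrho\|\psi)$.
\item If $f$ is Lipschitz and $\int f\psi=0$, there is a unique gradient field $v\in L^2$ with $\int\psi v\cdot\nabla\varphi=\int\psi f\varphi$ for all $\varphi\in H^1(\Omega)$. It is linear in $f$, and $\|v\|_\infty\le\Lip(f)/\kappa'$.
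\end{enumerate}
\end{lemma}

\begin{proof}
1. The constant $1/(2\kappa')$ is the Bakry--\'Emery criterion on a convex domain~\cite{BGL}. The same criterion gives the constant $\Delta_\Omega/4$ for the density proportional to $\psi e^{-|x-x_0|^2/\Delta_\Omega}$. The added exponent has oscillation at most one, so the Holley--Stroock principle~\cite{BGL} costs a factor $e$.

2. Lax--Milgram gives existence and uniqueness. The solution is $v=\nabla\int_0^\infty T_sf\,\dd s$, where $T_s$ is the semigroup of the form $\int\psi|\nabla\varphi|^2$ on $H^1(\Omega)$. This is the transition semigroup of the normally reflected diffusion with drift $-\nabla W$ and noise $\sqrt2\,\dd B$~\cite{Tanaka,ASZ}. Drive two such diffusions by the same noise. Normal cones of a convex set are monotone, so $|X_s-X_s'|\le e^{-\kappa's}|X_0-X_0'|$. Thus $\Lip(T_sf)\le e^{-\kappa's}\Lip(f)$, and we integrate in $s$.
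\end{proof}

\paragraph{Transport of the cells.}
When a target moves and $r\ge1$, the masses $\omega_\alpha$ change. We account for this by exchange rates between neighboring cells. These rates are only used for bookkeeping: no agent jumps or carries a label.

\begin{proposition}\label{prop:transport}
At each time there are rates $Q_{\alpha\alpha'}\ge0$ and fields $v_\alpha$ such that
\begin{equation}\label{eq:transport}
\int\psi_\alpha v_\alpha\cdot\nabla\varphi=\int\psi_\alpha(\partial_t\ln\psi_\alpha-g_\alpha)\varphi,\qquad
g_\alpha:=\sum_{\alpha'}\Big(Q_{\alpha'\alpha}\frac{\psi_{\alpha'}}{\psi_\alpha}-Q_{\alpha\alpha'}\Big),
\end{equation}
for all $\varphi\in H^1(\Omega)$. Given $y_m(t)$, the field is a function $v_\alpha[\eta]$ of $\eta=\dot y_m(t)$, and
\begin{equation}\label{eq:vlip}
v_\alpha[0]=0,\qquad \|v_\alpha[\eta]-v_\alpha[\eta']\|_\infty\le c_r|\eta-\eta'| .
\end{equation}
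\end{proposition}

\begin{proof}
1. The function $h:=\eta\cdot\nabla_{y_m}\ln\phi_m$ equals $\partial_t\ln\psi_\alpha$. It has mean zero under $\phi_m$ and is affine in $x$ with gradient $\eta/\sigma_m^2$. Lemma~\ref{lem:lc}, applied to $(\phi_m,h)$, gives a field $v^0$ that is linear in $\eta$ and satisfies $|v^0|\le|\eta|$. This settles $r=0$, with $Q=0$.

2. Let $r\ge1$, and write $\alpha\pm e_j=(m,z\pm e_j)$. For $z_j<r$, define the flux
\[
E_{\alpha,j}:=\beta(r-z_j)\int\psi_\alpha p_jv^0_j=\beta(z_j+1)\int\psi_{\alpha+e_j}(1-p_j)v^0_j .
\]
The two integrands, with their coefficients, agree pointwise. Fluxes with indices out of range are zero. Set
\[
Q_{\alpha,\alpha+e_j}:=\frac{\max\{E_{\alpha,j},0\}}{\omega_\alpha},\qquad
Q_{\alpha+e_j,\alpha}:=\frac{\max\{-E_{\alpha,j},0\}}{\omega_{\alpha+e_j}},
\]
and let all other rates vanish. Test the equation for $v^0$ with $k_z$, and use $\partial_jk_z=\beta k_z[z_j(1-p_j)-(r-z_j)p_j]$. This gives
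\[
\int\psi_\alpha h=\sum_j(E_{\alpha-e_j,j}-E_{\alpha,j})=\int\psi_\alpha g_\alpha .
\]
We may therefore define $v_\alpha$ by applying Lemma~\ref{lem:lc} to $(\bar\psi_\alpha,h-g_\alpha)$.

3. The ratios of neighboring cells are
\[
\frac{\psi_{\alpha-e_j}}{\psi_\alpha}=\frac{z_je^{-\beta x_j}}{r-z_j+1},\qquad
\frac{\psi_{\alpha+e_j}}{\psi_\alpha}=\frac{(r-z_j)e^{\beta x_j}}{z_j+1}.
\]
Consequently
\[
g_\alpha=\text{const}+\sum_j\big(a_jz_je^{-\beta x_j}+a_j'(r-z_j)e^{\beta x_j}\big),
\]
where $a_j=Q_{\alpha-e_j,\alpha}/(r-z_j+1)$ and $a_j'=Q_{\alpha+e_j,\alpha}/(z_j+1)$. By the two formulas for the flux, $a_j$ and $a_j'$ are $\frac23\beta$-Lipschitz functions of $\eta$. Replacing $\eta$ by $\eta'$ thus changes $h-g_\alpha$ by a function whose Lipschitz constant is at most
\[
\Big(\sigma_m^{-2}+\tfrac43\sqrt n\,r\beta^2\Big)|\eta-\eta'|\le6\sqrt n\Big(\sigma_m^{-2}+\tfrac29r\beta^2\Big)|\eta-\eta'| .
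\]
Lemma~\ref{lem:lc} and \eqref{eq:cells} give \eqref{eq:vlip}.
\end{proof}

The fields depend continuously in $L^2$ on $(y_m,\eta)$, and we fix jointly Borel versions. Taking $\varphi=1$ in \eqref{eq:transport} gives
\begin{equation}\label{eq:massflow}
\dot\omega_\alpha=\sum_{\alpha'}(Q_{\alpha'\alpha}\omega_{\alpha'}-Q_{\alpha\alpha'}\omega_\alpha).
\end{equation}

\paragraph{Balanced weights.}
For $\theta\in\R^L$ and a probability measure $\mu$ on $\overline\Omega$, let
\[
\rho_\theta:=\sum_\alpha e^{\theta_\alpha}\psi_\alpha,\qquad
\gamma^\theta_\alpha:=\frac{e^{\theta_\alpha}\psi_\alpha}{\rho_\theta},\qquad
\Phi_t(\theta,\mu):=\omega\cdot\theta-\int\ln\frac{\rho_\theta}{\rho_d}\,\dd\mu .
\]
Adding a multiple of $\mathbf 1=(1,\dots,1)$ to $\theta$ changes neither $\gamma^\theta$ nor $\Phi_t$. Put $\mathcal B_t(\mu):=\sup_\theta\Phi_t(\theta,\mu)$ and $\operatorname{TV}(\mu,\mu'):=\sup_E|\mu(E)-\mu'(E)|$.

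\begin{lemma}\label{lem:balance}
The function $\Phi_t(\cdot,\mu)$ has a unique maximizer $\theta=\theta(\mu,t)$ in $\mathbf 1^\perp$. With $\gamma=\gamma^\theta$, it is characterized by
\begin{equation}\label{eq:balance}
\int\gamma_\alpha\,\dd\mu=\omega_\alpha\quad\text{for all }\alpha .
\end{equation}
It has the following properties.
\begin{enumerate}
\item On each interval $[0,T]$, it is Lipschitz in $t$ and in $L^2$ probability densities $\mu$ measured in $(H^1)^*$.
\item $\gamma_\alpha\ge e^{-A}\omega_\alpha$ and $0\le\mathcal B_t(\mu)\le A\operatorname{TV}(\mu,\rho_d)$.
\item $\dot\omega\cdot\theta-\int\sum_\alpha\gamma_\alpha g_\alpha\,\dd\mu\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\le T$ we have $\Phi_t(0,\mu)=0$ and
\[
\Phi_t(\theta,\mu)\le C_T-(\min_\alpha\omega_\alpha)(\max_\alpha\theta_\alpha-\min_\alpha\theta_\alpha).
\]
So maximizers in $\mathbf 1^\perp$ exist and lie in a ball independent of $\mu$ and $t$. The gradient is $\omega-\int\gamma^\theta\dd\mu$, and the Hessian is $-\int(\operatorname{diag}\gamma^\theta-\gamma^\theta\gamma^{\theta\top})\dd\mu$. On that ball $\gamma^\theta_\alpha$ is bounded below, so $\Phi_t$ is uniformly strongly concave there. This proves uniqueness and \eqref{eq:balance}.

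1. The gradient is Lipschitz in $t$ and in $\mu\in(H^1)^*$, because $\gamma^\theta$ is bounded in $H^1$. Strong concavity transfers this property to the maximizer.

2. Since $1/\gamma_\alpha=\sum_{\alpha'}e^{\theta_{\alpha'}-\theta_\alpha}\psi_{\alpha'}/\psi_\alpha$, \eqref{eq:cells} gives $\gamma_\alpha(x)\ge e^{-A}\gamma_\alpha(x')$ for all $x,x'$. Averaging over $x'\sim\mu$ proves the first bound. Next, $\rho_d/\rho_\theta=\sum_\alpha e^{-\theta_\alpha}\gamma_\alpha$, so $\ln(\rho_\theta/\rho_d)$ has oscillation at most $A$. For $\mu=\rho_d$, the vector $\theta=0$ solves \eqref{eq:balance}, so $\Phi_t(\cdot,\rho_d)\le0$. Hence
\[
0\le\mathcal B_t(\mu)=\Phi_t(\theta,\rho_d)+\int\ln\frac{\rho_\theta}{\rho_d}\,\dd(\rho_d-\mu)\le A\operatorname{TV}(\mu,\rho_d).
\]

3. We have $\gamma_\alpha\psi_{\alpha'}/\psi_\alpha=e^{\theta_\alpha-\theta_{\alpha'}}\gamma_{\alpha'}$. By \eqref{eq:massflow} and \eqref{eq:balance}, the expression equals
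\[
\sum_{\alpha,\alpha'}Q_{\alpha'\alpha}\,\omega_{\alpha'}\big(\theta_\alpha-\theta_{\alpha'}+1-e^{\theta_\alpha-\theta_{\alpha'}}\big)\le0 .\qedhere
\]
\end{proof}

\paragraph{Onsager selection of the feedback law.}
Let $\theta=\theta(\rho(t),t)$, $q:=\rho/\rho_\theta$ and $\bar v:=\sum_\alpha\gamma_\alpha v_\alpha$. In place of $F$ we use the free energy
\begin{equation}\label{eq:G}
G:=F+\mathcal B_t(\rho)=\int\rho\ln q+\omega\cdot\theta\ \ge F .
\end{equation}
Proposition~\ref{prop:diss} below bounds $G'$ by $\int\rho\,\xi\cdot\nabla\ln q$, where $\xi=J/\rho-\bar v$. Following~\cite{LDS}, we add the cost $\frac1{2K}\int\rho|\xi|^2$ and minimize over $\xi$. The minimizer $\xi=-K\nabla\ln q$ corresponds to
\begin{equation}\label{eq:law}
\boxed{u^\star=b-(K-D)\nabla\ln\rho,\qquad b:=\bar v+K\nabla\ln\rho_\theta=\sum_\alpha\gamma_\alpha\,(v_\alpha+K\nabla\ln\psi_\alpha).}
\end{equation}
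This law depends only on the current swarm density and the current target positions and velocities. For $r=0$, freezing $\theta=0$ recovers \eqref{eq:oldlaw} with $v_d=\bar v$. For every value of $\theta$, the drift $b$ is a convex combination of bounded fields, so
\begin{equation}\label{eq:speed}
|b|\le c_rV+KS .
\end{equation}
The closed loop is the nonlinear no-flux problem
\begin{equation}\label{eq:closed}
\partial_t\rho=K\Delta\rho-\nabla\cdot(\rho b),\qquad\rho(0)=\rho_0 .
\end{equation}

\subsection{Closed-Loop Well-Posedness and KL Dissipation}

\begin{proposition}[Well-posedness]\label{prop:wp}
Problem \eqref{eq:closed} has a unique global weak solution, in the class of Lemma~\ref{lem:linear}, consisting of probability densities.
\end{proposition}

\begin{proof}
For $\vartheta\in C([0,T];\R^L)$, let $b^\vartheta$ be the drift in \eqref{eq:law} with weights $\gamma^{\vartheta(t)}$. Let $\rho^\vartheta$ solve the corresponding linear problem. By \eqref{eq:speed} and the energy estimate, $\|\rho^\vartheta(t)\|_2\le C_T$ uniformly in $\vartheta$. The softmax map is Lipschitz, so $\|b^\vartheta(t)-b^{\vartheta'}(t)\|_\infty\le C_T|\vartheta(t)-\vartheta'(t)|$. The difference $\zeta=\rho^\vartheta-\rho^{\vartheta'}$ satisfies
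\[
\frac12\frac{\dd}{\dd t}\|\zeta\|_2^2+K\|\nabla\zeta\|_2^2=\int\big(\zeta b^\vartheta+\rho^{\vartheta'}(b^\vartheta-b^{\vartheta'})\big)\cdot\nabla\zeta .
\]
Young's and Gronwall's inequalities give $\|\zeta(t)\|_2^2\le C_T\int_0^t|\vartheta-\vartheta'|^2$. By Lemma~\ref{lem:balance}(1), some iterate of the map $\vartheta\mapsto\theta(\rho^\vartheta(\cdot),\cdot)$ is a contraction of $C([0,T];\R^L)$. Its fixed points correspond exactly to the solutions on $[0,T]$, and $T$ is arbitrary.
\end{proof}

\begin{proposition}[Dissipation]\label{prop:diss}
Let $\rho$ be any solution given by Lemma~\ref{lem:linear} on $O=\Omega$, with current $J$. Then $G$ is absolutely continuous, and for a.e.\ $t$,
\begin{equation}\label{eq:diss}
G'\le\int(J-\rho\bar v)\cdot\nabla\ln q .
\end{equation}
\end{proposition}

\begin{proof}
Since $\rho\in H^1(0,T;(H^1)^*)$, Lemma~\ref{lem:balance}(1) gives $\theta\in H^1(0,T)$. We may thus take $\varphi=\ln\rho_\theta$ in \eqref{eq:chain}. The terms containing $\dot\theta$ cancel by \eqref{eq:balance}, which leaves
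\[
G'=\int J\cdot\nabla\ln q-\int\rho\sum_\alpha\gamma_\alpha\,\partial_t\ln\psi_\alpha+\dot\omega\cdot\theta .
\]
Testing \eqref{eq:transport} with $q\in H^1(\Omega)$ gives
\[
\int\rho\,\bar v\cdot\nabla\ln q=\sum_\alpha e^{\theta_\alpha}\int\psi_\alpha v_\alpha\cdot\nabla q
=\int\rho\sum_\alpha\gamma_\alpha(\partial_t\ln\psi_\alpha-g_\alpha).
\]
So $G'$ equals the right side of \eqref{eq:diss} plus the nonpositive quantity in Lemma~\ref{lem:balance}(3).
\end{proof}

\subsection{Exponential Convergence of the KL Divergence}

Balancing gives every cell its correct mass. The remaining error lies inside the cells, where log-concavity applies.

\begin{lemma}\label{lem:lsi}
Every probability density $\rho\in H^1(\Omega)$ satisfies $G\le C_*\int\rho|\nabla\ln q|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:balance}, each $\rho_\alpha:=\rho\gamma_\alpha/\omega_\alpha$ is a probability density. Moreover, $\rho_\alpha/\bar\psi_\alpha=e^{\theta_\alpha}q$. Therefore
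\[
\sum_\alpha\omega_\alpha\KL(\rho_\alpha\|\bar\psi_\alpha)=G,\qquad
\sum_\alpha\omega_\alpha\mathcal I(\rho_\alpha\|\bar\psi_\alpha)=\int\rho|\nabla\ln q|^2 .
\]
Apply Lemma~\ref{lem:lc}(1) to each cell, using \eqref{eq:cells}.
\end{proof}

\begin{theorem}[Separation-free convergence]\label{thm:main}
In the setting of Section~\ref{sec:problem}, let $K>0$ and $r\ge0$. With the constants \eqref{eq:constants}, the solution of \eqref{eq:closed} satisfies, for all $t\ge0$,
\begin{equation}\label{eq:main}
\KL(\rho(t)\|\rho_d(t))\le e^{-\lambda t}\Big(F(0)+A\min\big\{1,\sqrt{F(0)/2}\big\}\Big).
\end{equation}
The rate satisfies $\lambda\ge e^{d^2/\sigma_{\min}^2}K/C_{\rm old}$. In particular:
\begin{enumerate}
\item For $r=0$, we have $\lambda\ge2K/\sigma_{\max}^2$, $A=d^2/\sigma_{\min}^2$ and $|b|\le V+Kd/\sigma_{\min}^2$.
\item Given $\lambda_0>0$, take $K=D$ and $r=\lceil9\lambda_0/(4D\beta^2)\rceil$. Then $\lambda\ge\lambda_0$, the control contains no gradient of $\rho$, and
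\[
|u^\star|\le6\sqrt n\,V+\frac{Dd}{\sigma_{\min}^2}+\sqrt n\Big(1.1\,\lambda_0d+\frac Dd\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In closed loop, $J-\rho\bar v=-K\rho\nabla\ln q$. Proposition~\ref{prop:diss} and Lemma~\ref{lem:lsi} give $G'\le-\lambda G$, so $F(t)\le G(t)\le e^{-\lambda t}G(0)$. Lemma~\ref{lem:balance}(2) and Pinsker's inequality bound $G(0)$ by the bracket in \eqref{eq:main}.

The comparison with \eqref{eq:old} follows from $C_*\le e\Delta_\Omega/4$. The two special cases follow from $\lambda\ge2K\kappa$ and \eqref{eq:speed}. In the second case we also use $3/(2\beta)\le1.1\,d$ and $2\beta/3\le1/d$.
\end{proof}

\begin{remark}[General desired densities]
Let $\ln\rho_d\in C^1([0,\infty);C^2(\overline\Omega))$, and suppose that a measurable field with $|v_d|\le\bar V$ transports $\rho_d$ weakly, with no flux. Assume that, for some $r\ge1$,
\[
|\nabla\ln\rho_d|\le S_0,\qquad|\nabla\partial_t\ln\rho_d|\le S_1,\qquad\nabla^2\ln\rho_d\preceq\tfrac19r\beta^2I .
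\]
Use the cells $\rho_dk_z$, and take $h=\partial_t\ln\rho_d$ and $v^0=v_d$ in the proof of Proposition~\ref{prop:transport}. Then $\kappa=\frac19r\beta^2$, $S=S_0+\frac23\sqrt n\,r\beta$ and $A=\sqrt n\,r\beta d$ are admissible in \eqref{eq:cells}, and $|v_\alpha|\le12\sqrt n\,\bar V+S_1/\kappa$. The proof of \eqref{eq:main} is unchanged.
\end{remark}

\section{Estimated Feedback Law: Implementation and Robustness}\label{sec:impl}

\subsection{Estimated Feedback Law Design}

For $K=D$, the law \eqref{eq:law} depends on the swarm only through $\theta$. It can therefore be evaluated directly on the empirical measure $\mu_{\mathbf x}:=N^{-1}\sum_i\delta_{x_i}$ of the configuration $\mathbf x=(x_1,\dots,x_N)$. We allow two implementation errors.

First, the velocities $\dot y_m$ are replaced by continuous deterministic estimates $\hat\eta_m$. We assume $V(t)\le\bar V$ and $|\hat\eta_m(t)|\le\bar V$, and put $e_v(t):=\max_m|\hat\eta_m(t)-\dot y_m(t)|$. For example, the filter of~\cite{LDS} with bandwidth $\lambda_f$ gives
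\[
\hat\eta_m(t)=\int_0^t\lambda_fe^{-\lambda_f(t-s)}\dot y_m(s)\,\dd s .
\]
It respects the bound $\bar V$. If the target velocities are $a$-Lipschitz, it satisfies $e_v(t)\le\bar Ve^{-\lambda_ft}+a/\lambda_f$.

Second, the concave program is solved approximately. Let $\hat\theta(\mathbf x,t)$ be Borel and symmetric in the agents, with $\Phi_t(\hat\theta,\mu_{\mathbf x})\ge\mathcal B_t(\mu_{\mathbf x})-\varepsilon_{\rm opt}$. The implemented control is
\begin{equation}\label{eq:impl}
\boxed{u_i=\sum_{\alpha=(m,z)}\gamma^{\hat\theta}_\alpha(x_i)\big(v_\alpha[\hat\eta_m](x_i)+D\nabla\ln\psi_\alpha(x_i)\big).}
\end{equation}
It obeys $|u_i|\le U:=c_r\bar V+DS$, so a speed limit of at least $U$ is never exceeded.

From now on, in the $N$-agent setting, $\theta=\theta(\mu_{\mathbf x},t)$ and $\gamma_{i\alpha}=\gamma^\theta_\alpha(x_i)$ denote the exact weights, and $\delta_i:=u_i-b(x_i)$. By \eqref{eq:balance},
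\[
\frac1N\sum_i\KL\big(\gamma_i\,\|\,\gamma^{\hat\theta}(x_i)\big)=\Phi_t(\theta,\mu_{\mathbf x})-\Phi_t(\hat\theta,\mu_{\mathbf x})\le\varepsilon_{\rm opt}.
\]
Also, $|\delta_i|\le c_re_v+U\|\gamma_i-\gamma^{\hat\theta}(x_i)\|_1$ by \eqref{eq:vlip}. Pinsker's inequality then gives
\begin{equation}\label{eq:mismatch}
\Big(\frac1N\sum_i|\delta_i|^2\Big)^{1/2}\le\varepsilon(t):=c_re_v(t)+U\sqrt{2\varepsilon_{\rm opt}} .
\end{equation}

\subsection{Weak Well-Posedness of the Agent System}

Let the initial positions be i.i.d.\ with density $\rho_0$. The system \eqref{eq:sde}, \eqref{eq:impl} is a normally reflected diffusion in the convex set $\overline\Omega^N$ with bounded Borel drift. It has a weak solution, unique in law, by Girsanov's theorem applied to reflected Brownian motion~\cite{Tanaka}. Its joint density $P_t$ solves the forward equation, which is the problem of Lemma~\ref{lem:linear} on $O=\Omega^N$. By uniqueness, $P_t$ is symmetric in the agents.

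\subsection{Robustness of the KL Convergence}

We first give the mean-field counterpart of \cite[Theorem~4.1]{LDS}, for any gain.

\begin{theorem}[Mean-field robustness]\label{thm:robust}
Let $K>0$ and $r\ge0$. Let $\rho$ solve \eqref{eq:fp} with a drift $u$ that is bounded on finite time intervals. Put $\delta:=u-u^\star$, where \eqref{eq:law} is evaluated at $\rho$. Then
\[
F(t)\le e^{-\lambda t/2}G(0)+\frac1{2K}\int_0^te^{-\lambda(t-s)/2}\int_\Omega\rho|\delta|^2\,\dd x\,\dd s .
\]
If $\int\rho|\delta|^2\le\bar\varepsilon^2$ for a.e.\ $t$, then $\limsup_{t\to\infty}F(t)\le C_*\bar\varepsilon^2/K^2$.
\end{theorem}

\begin{proof}
Here $J-\rho\bar v=\rho\delta-K\rho\nabla\ln q$. Proposition~\ref{prop:diss}, Young's inequality and Lemma~\ref{lem:lsi} give $G'\le-\frac\lambda2G+\frac1{2K}\int\rho|\delta|^2$. The last term is locally integrable in time by Lemma~\ref{lem:linear}. Integrating proves both claims.
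\end{proof}

Thus $C_*$ replaces $C_{\rm old}$ in the ultimate bound. We now turn to the agents, for which $K=D$. Define $\Psi$ by
\[
\ln\Psi(\mathbf x,t):=\sum_i\ln\rho_\theta(x_i)-N\omega\cdot\theta=\sum_i\ln\rho_d(x_i)-N\mathcal B_t(\mu_{\mathbf x}).
\]
By the implicit function theorem, $\theta$ and $\Psi$ are smooth in $\mathbf x$ and in the target positions. The terms with derivatives of $\theta$ cancel by \eqref{eq:balance}, so
\begin{equation}\label{eq:envelope}
\nabla_i\ln\Psi=\sum_\alpha\gamma_{i\alpha}\nabla\ln\psi_\alpha(x_i),\qquad
\partial_t\ln\Psi=\sum_{i,\alpha}\gamma_{i\alpha}\,\partial_t\ln\psi_\alpha(x_i)-N\dot\omega\cdot\theta .
\end{equation}
For a probability density $P$ on $\Omega^N$, set $q_N:=P/\Psi$ and
\[
\mathcal G:=\int P\ln q_N=\KL(P\|\rho_d^{\otimes N})+N\int P\,\mathcal B_t(\mu_{\mathbf x}),\qquad
\mathcal I_N:=\int P|\nabla\ln q_N|^2 .
\]

The first lemma shows that the total sensitivity of $\theta$ to the agents does not grow with $N$. Write $H_i:=\operatorname{diag}\gamma_i-\gamma_i\gamma_i^\top$ and $H:=\sum_iH_i$. Let $\partial_{ij}$ be the derivative in coordinate $j$ of agent $i$, and let $\mathbf v_{ij}:=(v_{\alpha,j}(x_i))_\alpha\in\R^L$.

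\begin{lemma}\label{lem:sens}
We have
\[
\sum_{i,j}(\partial_{ij}\theta)^\top H\,\partial_{ij}\theta\le(L-1)S^2,\qquad
\sum_{i,j}|\mathbf v_{ij}^\top H_i\,\partial_{ij}\theta|\le(L-1)c_r\bar VS .
\]
\end{lemma}

\begin{proof}
Let $\mathbf s_{ij}:=(\partial_j\ln\psi_\alpha(x_i))_\alpha$, and let $H^+$ be the inverse of $H$ on $\mathbf 1^\perp$, extended by zero. Differentiating $\sum_i\gamma_i=N\omega$ gives $\partial_{ij}\theta=-H^+H_i\mathbf s_{ij}$.

The numbers $\tau_i:=\operatorname{tr}(H^+H_i)$ sum to $L-1$. A positive semidefinite matrix has norm at most its trace, so $H_i^{1/2}H^+H_i^{1/2}\preceq\tau_iI$. Hence, for all vectors $a,a'$,
\[
|a^\top H_iH^+H_ia'|\le\tau_i\,(a^\top H_ia)^{1/2}(a'^\top H_ia')^{1/2}.
\]
Since $H_i\preceq\operatorname{diag}\gamma_i$, we also have $\sum_j\mathbf s_{ij}^\top H_i\mathbf s_{ij}\le S^2$ and $\sum_j\mathbf v_{ij}^\top H_i\mathbf v_{ij}\le c_r^2\bar V^2$. Apply Cauchy--Schwarz in $j$ and sum over $i$.
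\end{proof}

The second lemma is a finite-alphabet case of the permanent bound of Han and Niles-Weed~\cite{HN}. We reproduce their argument for this case.

\begin{lemma}\label{lem:perm}
Let $\gamma_1,\dots,\gamma_N$ be probability vectors in $\R^L$ with average $\omega>0$ and $\gamma_i\ge e^{-A}\omega$. Draw independent labels from them, and let $\mathsf p$ be the law of the vector $\mathbf n$ of label counts. If $\mathsf m$ is the multinomial law with parameters $(N,\omega)$, then $\KL(\mathsf p\|\mathsf m)\le(L-1)A$.
\end{lemma}

\begin{proof}
Put $a_i:=(\gamma_{i\alpha}/\sqrt{\omega_\alpha})_\alpha$ and $B:=N^{-1}\sum_ia_ia_i^\top$. Then $B\sqrt\omega=\sqrt\omega$. For $\xi\perp\sqrt\omega$, Cauchy--Schwarz with the nonnegative weights $\gamma_{i\alpha}-e^{-A}\omega_\alpha$ gives
\[
(a_i\cdot\xi)^2\le\sum_\alpha(\gamma_{i\alpha}-e^{-A}\omega_\alpha)\frac{\xi_\alpha^2}{\omega_\alpha}.
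\]
Averaging over $i$ shows that the eigenvalues of $B$ are $s_1=1$ and $s_2,\dots,s_L\in[0,1-e^{-A}]$.

Let $Z$ be a standard complex Gaussian vector in $\mathbb C^L$. In multi-index notation,
\[
\prod_i(a_i\cdot Z)=\sum_{\mathbf n}\mathsf p(\mathbf n)\,\omega^{-\mathbf n/2}Z^{\mathbf n}.
\]
The monomials are orthogonal, and $\E|Z^{\mathbf n}|^2=\mathbf n!$. The arithmetic--geometric mean inequality therefore gives
\[
\sum_{\mathbf n}\frac{\mathsf p(\mathbf n)^2}{\mathsf m(\mathbf n)}=\frac{\E\prod_i|a_i\cdot Z|^2}{N!}\le\frac{\E(Z^*BZ)^N}{N!}
=\sum_{|\mathbf k|=N}s^{\mathbf k}\le\prod_{k=2}^L\frac1{1-s_k}\le e^{(L-1)A}.
\]
By Jensen's inequality, $\KL(\mathsf p\|\mathsf m)$ is at most the logarithm of the left side.
\end{proof}

\begin{lemma}\label{lem:lsiN}
Every symmetric probability density $P\in H^1(\Omega^N)$ satisfies
\[
\mathcal G\le C_*\mathcal I_N+(L-1)(A+C_*S^2).
\]
\end{lemma}

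\begin{proof}
Draw $\mathbf x\sim P$. Given $\mathbf x$, draw independent labels $\alpha_i\sim\gamma_i$, with counts $\mathbf n$. The density of the pair $(\mathbf x,(\alpha_i))$ relative to $\prod_i\psi_{\alpha_i}(x_i)$ is
\[
\mathcal R=q_N\,e^{(\mathbf n-N\omega)\cdot\theta}.
\]
Given $\mathbf x$, the vector $\mathbf n$ has mean $N\omega$ and covariance $H$. Using Lemma~\ref{lem:sens}, we obtain
\[
\E\ln\mathcal R=\mathcal G,\qquad
\E|\nabla_{\mathbf x}\ln\mathcal R|^2=\mathcal I_N+\E\sum_{i,j}(\partial_{ij}\theta)^\top H\,\partial_{ij}\theta\le\mathcal I_N+(L-1)S^2 .
\]
Let $\Lambda$ be the law of the labels. By tensorization~\cite{BGL}, each product $\bigotimes_i\bar\psi_{\alpha_i}$ satisfies the log-Sobolev inequality with constant $C_*$. The chain rule for relative entropy then gives
\[
\mathcal G\le\KL(\Lambda\|\omega^{\otimes N})+C_*\E|\nabla_{\mathbf x}\ln\mathcal R|^2 .
\]
Since $P$ is symmetric, $\Lambda$ is exchangeable. Thus $\KL(\Lambda\|\omega^{\otimes N})$ equals the divergence of the law of $\mathbf n$ from $\mathsf m$. By convexity, this is at most the average of the same divergence conditional on $\mathbf x$. Lemmas~\ref{lem:balance}(2) and~\ref{lem:perm} bound the conditional divergence by $(L-1)A$.
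\end{proof}

\begin{theorem}[Finite swarms, uniformly in time]\label{thm:N}
Let $K=D$, $r\ge0$, $N\ge1$ and $V(t)\le\bar V$. Let the agents follow \eqref{eq:sde} and \eqref{eq:impl}, starting from i.i.d.\ positions with density $\rho_0$. Put
\[
F_N(t):=\frac1N\KL\big(P_t\|\rho_d(t)^{\otimes N}\big),\qquad\Gamma:=A+C_*S^2+\frac{c_r\bar VS}{\lambda}.
\]
If $e_v\equiv0$ and $\varepsilon_{\rm opt}=0$, then for all $t\ge0$,
\begin{equation}\label{eq:N}
F_N(t)\le e^{-\lambda t}(F_N(0)+A)+\frac{(L-1)\Gamma}N .
\end{equation}
In general, with $\varepsilon(t)$ from \eqref{eq:mismatch},
\begin{equation}\label{eq:Nrobust}
F_N(t)\le e^{-\lambda t/2}(F_N(0)+A)+\frac{2(L-1)\Gamma}N+\frac1{2D}\int_0^te^{-\lambda(t-s)/2}\varepsilon(s)^2\,\dd s .
\end{equation}
\end{theorem}

\begin{proof}
1. By \eqref{eq:envelope}, the current of agent $i$ is $P(\bar v_i+\delta_i)-DP\nabla_i\ln q_N$, where $\bar v_i=\sum_\alpha\gamma_{i\alpha}v_\alpha(x_i)$. Formula \eqref{eq:chain} with $\varphi=\ln\Psi$ gives
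\[
\mathcal G'=-D\mathcal I_N+\sum_i\int P(\bar v_i+\delta_i)\cdot\nabla_i\ln q_N-\int P\,\partial_t\ln\Psi .
\]

2. Put $\Psi_{i\alpha}:=\Psi e^{\theta_\alpha}/\rho_\theta(x_i)$. Then $\psi_\alpha(x_i)\Psi_{i\alpha}=\Psi\gamma_{i\alpha}$, and \eqref{eq:envelope} gives
\[
\nabla_i\ln\Psi_{i\alpha}=\nabla_i\theta_\alpha-\sum_{\alpha'}\gamma_{i\alpha'}\nabla_i\theta_{\alpha'} .
\]
Test \eqref{eq:transport} in the variable $x_i$ with $\Psi_{i\alpha}q_N$, integrate over the other agents, and sum over $\alpha$. The result is
\[
\int P\,\bar v_i\cdot\nabla_i\ln q_N=\int P\Big[\sum_\alpha\gamma_{i\alpha}(\partial_t\ln\psi_\alpha-g_\alpha)(x_i)-\sum_j\mathbf v_{ij}^\top H_i\,\partial_{ij}\theta\Big].
\]
Sum over $i$ and subtract $\int P\,\partial_t\ln\Psi$. The terms $\partial_t\ln\psi_\alpha$ cancel by \eqref{eq:envelope}. The terms containing $g_\alpha$ and $\dot\omega$ have nonpositive sum, by Lemma~\ref{lem:balance}(3) with $\mu=\mu_{\mathbf x}$. Lemma~\ref{lem:sens}, Cauchy--Schwarz and \eqref{eq:mismatch} now give
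\[
\mathcal G'\le-D\mathcal I_N+(L-1)c_r\bar VS+\varepsilon\sqrt{N\mathcal I_N}.
\]

3. If $\varepsilon\equiv0$, Lemma~\ref{lem:lsiN} yields $\mathcal G'\le-\lambda(\mathcal G-(L-1)\Gamma)$. In general, applying Young's inequality first yields
\[
\mathcal G'\le-\frac\lambda2\big(\mathcal G-2(L-1)\Gamma\big)+\frac{N\varepsilon^2}{2D}.
\]
Finally, $NF_N\le\mathcal G\le N(F_N+A)$ by Lemma~\ref{lem:balance}(2). Gronwall's inequality proves both bounds.
\end{proof}

\begin{remark}
By superadditivity of relative entropy, the law of each agent is within $F_N(t)$ of $\rho_d(t)$ in KL divergence. For $r=0$ and a common width $\sigma$, the residual term in \eqref{eq:N} is at most
\[
\frac{M-1}N\Big(\frac{3d^2}{2\sigma^2}+\frac{\bar Vd}{2D}\Big)
\]
in every dimension. For the refinement in Theorem~\ref{thm:main}(2), $L$ is of order $M(1+\lambda_0d^2/D)^n$ at fixed $n$. Both the computation and the residual term then become large when $D$ is very small.
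\end{remark}

\section{Performance Comparison}\label{sec:compare}

Our comparison is analytic, and we report no simulations. The experiment in~\cite{LDS} has $d^2=500$, $\sigma_{\min}=0.7$, $\sigma_{\max}=0.75$ and $K=0.9$. For these values, the rate in \eqref{eq:old} is below $10^{-445}$. Theorem~\ref{thm:main} with $r=0$ gives $F(t)\le e^{-3.2t}(F(0)+1021)$. We now show that an exponential gap is present in the dynamics as well as in the estimates.

\subsection{Setup}

Let $\Omega=(-2\ell,2\ell)^2$, so that $d=4\sqrt2\,\ell$. Place two static targets at $(\pm\ell,0)$, with equal weights and common width $\sigma$. Assume $R:=\ell^2/\sigma^2\ge12$. For $0<\epsilon\le1$, start from
\[
\rho_0=(1+\epsilon\operatorname{sgn}x_1)\rho_d,\qquad\text{so that}\qquad F(0)\le\int\frac{(\rho_0-\rho_d)^2}{\rho_d}=\epsilon^2 .
\]
Let $\rho$ solve \eqref{eq:closed} with an \emph{arbitrary} measurable drift $|b(x,t)|\le U$. This covers every open-loop or feedback control of the form $b-(K-D)\nabla\ln\rho$. For $K=D$, it covers every control with speed limit $U$. Put $\Theta:=\pi U/\ell+\pi^2K/\ell^2$.

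\subsection{Tracking performance}

\begin{proposition}\label{prop:lower}
In this example:
\begin{enumerate}
\item If $\rho_d$ is a stationary solution for the same drift $b$, then $F(t)\ge\epsilon^2/8\ge F(0)/8$ for $t\le e^{R/8}/(4\Theta)$.
\item For every $b$, if $\epsilon=1$, then $F(t)\ge1/8$ for $t\le1/(4\Theta)$.
\item For every $b$, if $\epsilon\ge e^{-R/32}$, then $\int_0^\infty F(t)\,\dd t\ge R\epsilon/(576\,\Theta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Sigma:=\{|x_1|\le\ell/2\}$. Before truncation, each Gaussian marginal gives mass at most $\frac12e^{-R/8}$ to $[-\ell/2,\ell/2]$ and mass at least $\frac12$ to $(-2\ell,2\ell)$. Hence $\int_\Sigma\rho_d\le e^{-R/8}\le\frac14$.

Define $\chi:=\sin(\pi x_1/\ell)$ on $\Sigma$ and $\chi:=\operatorname{sgn}x_1$ elsewhere. Let $a(t):=\int\chi\rho=\int\chi(\rho-\rho_d)$. Then $a(0)\ge3\epsilon/4$, and Pinsker's inequality gives $F\ge a^2/2$. The function $\chi$ lies in $W^{2,\infty}$ and has zero normal derivative, so
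\begin{equation}\label{eq:flux}
a'=\int_\Sigma\rho\,(b\cdot\nabla\chi+K\Delta\chi),\qquad|b\cdot\nabla\chi+K\Delta\chi|\le\Theta .
\end{equation}

1. The functions $\epsilon\rho_d\pm(\rho-\rho_d)$ solve the same linear equation with nonnegative initial data. Thus $|\rho-\rho_d|\le\epsilon\rho_d$. By stationarity, we may replace $\rho$ by $\rho-\rho_d$ in \eqref{eq:flux}, which gives $|a'|\le\epsilon\Theta e^{-R/8}$. So $a\ge\epsilon/2$ on the stated interval.

2. Here $|a'|\le\Theta$ gives $a\ge1/2$ on the stated interval.

3. Let $T$ be the first time at which $a=\epsilon/2$. Before $T$ we have $F\ge\epsilon^2/8$, so we may assume $T<\infty$. On $[0,T]$, the entropy inequality gives
\[
\frac R{16}\int_\Sigma\rho\le F+\ln\Big(1+e^{R/16}\int_\Sigma\rho_d\Big)\le F+e^{-R/16}\le F+\epsilon^2\le9F .
\]
By \eqref{eq:flux}, $\epsilon/4\le\Theta\int_0^T\!\int_\Sigma\rho\le(144\,\Theta/R)\int_0^TF$.
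\end{proof}

We draw three consequences. In the first two, $U=Kd/\sigma^2$ and hence $\Theta\le19K/\sigma^2$. This drift bound holds both for \eqref{eq:oldlaw} with $v_d=0$ and for \eqref{eq:law} with $r=0$.

\paragraph{The original law is exponentially slow.}
Part~1 applies to \eqref{eq:oldlaw}, so that law needs time at least $\sigma^2e^{R/8}/(76K)$ to reduce the error by a factor of eight. The same holds for every drift with this bound that is independent of $\rho$ and preserves $\rho_d$.

\paragraph{The balanced law has optimal accumulated error.}
Integrate \eqref{eq:main} with $r=0$, for which $A=32R$ and $\lambda\ge2K/\sigma^2$. Together with part~3, this gives, for $e^{-R/32}\le\epsilon\le1$,
\[
\frac{\ell^2\epsilon}{10944\,K}\le\inf_{|b|\le U}\int_0^\infty F\,\dd t\le\int_0^\infty F_{\rm balanced}\,\dd t\le\frac{12\,\ell^2\epsilon}K .
\]
The lower bound is linear in $\epsilon$, whereas $F(0)\le\epsilon^2$. Take $\epsilon=e^{-R/32}$. Then any estimate $F(t)\le Ce^{-\lambda't}F(0)$ under this drift bound must have $C/\lambda'\ge\ell^2e^{R/32}/(10944K)$. So the term $\sqrt{F(0)}$ in \eqref{eq:main} cannot be replaced by $F(0)$ without exponentially large constants.

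\paragraph{The refined law uses its speed nearly optimally.}
Let $K=D$, $\epsilon=1$ and $\lambda_0\ge D/\sigma^2$. The law of Theorem~\ref{thm:main}(2) has speed at most $3\lambda_0d$, and it reaches $F\le1/8$ by time $\lambda_0^{-1}\ln(8+8A)$. For this speed limit, $\Theta\le55\lambda_0$. By part~2, no control reaches $F<1/8$ before time $1/(220\lambda_0)$. The two times differ by a factor of order $\ln A$.

\section{Conclusion}\label{sec:concl}

For Gaussian-mixture demands on bounded convex domains, balancing the mixture weights replaces the log-Sobolev constant of the mixture by that of its components. This removes the exponential dependence on target separation from both the convergence rate and the robustness bound, without increasing the drift bound. Refining the components gives any prescribed rate with bounded speed. For the gradient-free law, the guarantee extends to a finite swarm for all time.

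Two questions remain open here. We have not analyzed the finite-agent loop with a kernel density estimate and $K\ne D$. We have also assumed that the balancing weights are available to all agents, and have not studied their computation by local communication.

\begin{thebibliography}{99}\small
\bibitem{LDS} C.~Lei, J.~Dai, D.~Shi, Multi-target tracking via mean field feedback control, arXiv:2611.12230.
\bibitem{EB} K.~Elamvazhuthi, S.~Berman, Mean-field models in swarm robotics: a survey, Bioinspir. Biomim. 15 (2020) 015001.
\bibitem{YTH} N.~Yang, H.~Tsukamoto, S.~Han, Separator-aware contraction for multimodal distribution tracking, arXiv:2612.06835.
\bibitem{CCN} H.-B.~Chen, S.~Chewi, J.~Niles-Weed, Dimension-free log-Sobolev inequalities for mixture distributions, arXiv:2102.11476.
\bibitem{ZHL} T.~Zheng, Q.~Han, H.~Lin, Transporting robotic swarms via mean-field feedback control, arXiv:2006.11462.
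\bibitem{LLN} Y.~Lu, J.~Lu, J.~Nolen, Accelerating Langevin sampling with birth-death, arXiv:1905.09863.
\bibitem{RPT} G.~Rapakoulias, A.~R.~Pedram, P.~Tsiotras, Steering large agent populations using mean-field Schr\"odinger bridges with Gaussian mixture models, arXiv:2503.23705.
\bibitem{KMP} D.~Kalise, L.~M.~Moschen, G.~A.~Pavliotis, Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees, arXiv:2612.45336.
\bibitem{MNVN} G.~Mena, A.~Nejatbakhsh, E.~Varol, J.~Niles-Weed, Sinkhorn EM: an expectation-maximization algorithm based on entropic optimal transport, arXiv:2006.16548.
\bibitem{IK} K.~Ito, K.~Kashima, Entropic model predictive optimal transport over dynamical systems, arXiv:2301.06492.
\bibitem{CCL} G.~Carlier, L.~Chizat, M.~Laborde, Displacement smoothness of entropic optimal transport, arXiv:2210.00225.
\bibitem{CLP} G.~Conforti, D.~Lacker, S.~Pal, Projected Langevin dynamics and a gradient flow for entropic optimal transport, arXiv:2309.08598.
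\bibitem{LRS} T.~Leli\`evre, M.~Rousset, G.~Stoltz, Long-time convergence of an adaptive biasing force method, Nonlinearity 21 (2008) 1155--1181.
\bibitem{CRW} F.~Chen, Z.~Ren, S.~Wang, Uniform-in-time propagation of chaos for mean field Langevin dynamics, arXiv:2212.03050.
\bibitem{HN} Y.~Han, J.~Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341.
\bibitem{BGL} D.~Bakry, I.~Gentil, M.~Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.
\bibitem{Tanaka} H.~Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, Hiroshima Math. J. 9 (1979) 163--177.
\bibitem{ASZ} L.~Ambrosio, G.~Savar\'e, L.~Zambotti, Existence and stability for Fokker--Planck equations with log-concave reference measure, Probab. Theory Related Fields 145 (2009) 517--564.
\end{thebibliography}

\end{document}
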